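# Learning Equilibria from Data at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to universal constants, how much expert data is needed to learn an $\varepsilon$-Nash equilibrium of a discounted zero-sum Markov game. Let the game have $S$ states, at most $A$ actions per player and effective horizon $H$, and let $\delta$ be the failure probability. With a queriable expert, a new algorithm, CAP-MAIL, makes $O(H^3S\log(SA/\delta)/\varepsilon^2)$ queries. It runs in polynomial time and needs no oracle or coverage assumption. A matching lower bound holds when $H\ge\log_2S$. With a fixed dataset of independent samples, the complexity is $\Theta(\mathcal C_{\max}H^3(S\log A+\log(1/\delta))/\varepsilon^2)$, where $\mathcal C_{\max}$ is the all policy deviation concentrability coefficient, and behavioral cloning attains it. The interactive upper bound extends to $n$-player general-sum games and to episodic games. For the latter it lowers the best known bound from $\widetilde O(H^7S^3A^3/\varepsilon^2)$ to $\widetilde O(H^4S/\varepsilon^2)$.

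## 1 Introduction

In many systems of interacting agents, good behavior is easier to demonstrate than to specify through rewards. Multi-Agent Imitation Learning (MAIL) learns policies from such demonstrations. Reproducing the experts' trajectories is not enough, because an opponent can steer the game to states that the experts rarely visit and exploit the learner there.

We focus on two-player zero-sum Markov games and measure a policy pair by
$$\text{Nash-Gap}(\mu,\nu):=\max_{\mu'}\langle d_0,V^{\mu',\nu}\rangle-\min_{\nu'}\langle d_0,V^{\mu,\nu'}\rangle ,$$
where $d_0$ is the initial distribution and $V^{\mu,\nu}$ is the value function. A pair with gap at most $\varepsilon$ is an $\varepsilon$-Nash equilibrium ($\varepsilon$-NE).

Following the hardness results of Tang et al. (2024), Freihaut et al. (2025) proved the first sample complexity bounds for this objective. They analyzed behavioral cloning (BC) and introduced the interactive algorithm MURMAIL, which makes $\widetilde O(\varepsilon^{-8})$ expert queries. Freihaut et al. (2026) reached the optimal rate $\varepsilon^{-2}$ with MAIL-WARM, and Viano et al. (2026) obtained that rate in linear and discounted games. These works leave the dependence on the size of the game open. Their upper bounds are high-degree polynomials in the horizon and in the numbers of states and actions, while the known interactive lower bound is $\Omega(\varepsilon^{-2})$.

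We settle this dependence. Our contributions are the following.

1. We prove a bound for BC that is linear in $\mathcal C_{\max}$, cubic in the horizon and logarithmic in the number of actions (Theorem 3.1).
2. We show that no non-interactive algorithm improves on it by more than a constant factor (Theorem 3.2).
3. As our main result, we give an efficient interactive algorithm that makes $O(H^3S\log(SA/\delta)/\varepsilon^2)$ queries (Theorem 4.1).
4. We prove a matching lower bound, which holds even if the learner knows the transitions and may query any state (Theorem 4.2).

Table 1 compares these results with earlier ones.

**Table 1.** Expert data needed for an $\varepsilon$-NE. Here $H=(1-\gamma)^{-1}$ in discounted games (D), and $H$ is the horizon in episodic games (E). QE stands for queriable expert. The bound of Viano et al. is shown for one-hot features, without its norm factor.

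| Result | Setting | Expert data | QE |
|---|---|---|---|
| BC (Freihaut et al., 2025) | D | $\widetilde O(\mathcal C_{\max}^2H^4SA/\varepsilon^2)$ | no |
| Lower bound (Freihaut et al., 2026) | E | $\Omega(\mathcal C_{\max}/\varepsilon^2)$ | no |
| **BC (Theorems 3.1 and 3.2)** | D | $\Theta(\mathcal C_{\max}H^3(S\log A+\log\frac1\delta)/\varepsilon^2)$ | no |
| MURMAIL (Freihaut et al., 2025) | D | $\widetilde O(H^{12}S^4A^5/\varepsilon^8)$ | yes |
| MAIL-BRO, with a best response oracle (Freihaut et al., 2025) | D | $\widetilde O(H^4SA^2/\varepsilon^4)$ | yes |
| MAIL-WARM (Freihaut et al., 2026) | E | $\widetilde O(H^7S^3A^3/\varepsilon^2)$ | yes |
| LSVI-UCB-ZERO-BC (Viano et al., 2026) | E | $\widetilde O(H^7S^4A^4/\varepsilon^2)$ | yes |
| Lower bound (Freihaut et al., 2026) | E | $\Omega(1/\varepsilon^2)$ | yes |
| **CAP-MAIL (Theorems 4.1 and 4.2)** | D | $\Theta(H^3S\log(SA/\delta)/\varepsilon^2)$ | yes |
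| **CAP-MAIL (Corollary F.2)** | E | $O(H^4S\log(SAH/\delta)/\varepsilon^2)$ | yes |

## 2 Preliminaries

**Two-player zero-sum Markov game.** A game is a tuple $(\mathcal S,\mathcal A,\mathcal B,P,r,\gamma,d_0)$. It has $S=|\mathcal S|$ states, action sets of size at most $A$, transitions $P(\cdot\mid s,a,b)$, rewards $r(s,a,b)\in[-1,1]$, a discount factor $\gamma\in(0,1)$ and an initial distribution $d_0$. We write $H=(1-\gamma)^{-1}$. Policies are stationary maps $\mu:\mathcal S\to\Delta_{\mathcal A}$ and $\nu:\mathcal S\to\Delta_{\mathcal B}$. The value function and the occupancy measure are
$$V^{\mu,\nu}(s)=\mathbb E_{\mu,\nu}\Big[\sum_{t\ge0}\gamma^tr(s_t,a_t,b_t)\,\Big|\,s_0=s\Big],\qquad d^{\mu,\nu}(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_{\mu,\nu}(s_t=s),$$
where $s_0\sim d_0$ in the second formula. Player 1 maximizes $\langle d_0,V^{\mu,\nu}\rangle$ and player 2 minimizes it. The set of best responses to a policy is denoted by $\mathrm{br}(\cdot)$. The expert $(\mu^E,\nu^E)$ is a Nash equilibrium. The learner never observes rewards, and it outputs a policy pair.

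**Non-interactive MAIL.** The learner receives $N$ independent triples with $s\sim\rho$, $a\sim\mu^E(\cdot\mid s)$ and $b\sim\nu^E(\cdot\mid s)$. The standard case is $\rho=d^{\mu^E,\nu^E}$. The last step of an expert trajectory of geometric length has this law, so our upper bound also bounds the number of trajectories needed. The *all policy deviation concentrability coefficient* of Freihaut et al. (2025) is
$$\mathcal C_{\max}=\max\Big\{\sup_{\nu}\sup_{\mu\in\mathrm{br}(\nu)}\Big\|\frac{d^{\mu,\nu^E}}{\rho}\Big\|_\infty,\ \sup_{\mu}\sup_{\nu\in\mathrm{br}(\mu)}\Big\|\frac{d^{\mu^E,\nu}}{\rho}\Big\|_\infty\Big\},$$
with the convention $0/0=0$.

**Interactive MAIL.** The learner knows neither $P$ nor $d_0$. It collects trajectories that start from $d_0$, choosing the actions of all players and deciding when to stop. At a visited state $s$ it may *query* the expert, which returns a fresh joint action drawn from the expert policies at $s$. As in MAIL-WARM, the learner may execute the returned actions. The main cost is the number of queries. We also report the number of environment steps.

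## 3 On the minimax sample complexity of Multi-Agent Behavior Cloning

BC outputs the empirical frequencies $\widehat\mu(a\mid s)=N(s,a)/N(s)$ and $\widehat\nu(b\mid s)=N(s,b)/N(s)$, where $N(\cdot)$ counts occurrences in the dataset. It plays uniformly at states with $N(s)=0$.

**Theorem 3.1.** *With probability at least $1-\delta$, the output of BC satisfies*
$$\text{Nash-Gap}(\widehat\mu,\widehat\nu)\le56\sqrt{\frac{\mathcal C_{\max}H^3\big(S\log(10A)+\log(12/\delta)\big)}{N}} .$$

*Proof sketch.* Fix a deterministic best response $\mu$ to $\widehat\nu$. The performance difference identity tests $\widehat\nu-\nu^E$ only against one action-value function, so the expert need not be estimated in total variation. That function depends on the data, but it lies in a space of dimension at most $S+1$ determined by $\mu$. We apply Bernstein's inequality on a net of this space, for each of the at most $A^S$ choices of $\mu$. The relevant variance is bounded in terms of the error itself, and solving the resulting inequality gives the claim. The full proof is in Appendix C.

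### 3.1 Necessity of every factor in non-interactive MAIL

**Theorem 3.2.** *There is a universal constant $c>0$ with the following property. Let $S\ge5$, $A\ge3$, $H\ge2$, $C\ge8$, $\varepsilon\le H/96$ and $\delta\le1/8$. Suppose a non-interactive algorithm returns an $\varepsilon$-NE with probability at least $1-\delta$ on every instance with at most $S$ states, at most $A$ actions per player, $\rho=d^{\mu^E,\nu^E}$ and $\mathcal C_{\max}\le C$. Then*
$$N\ge c\,\frac{CH^3\big(S\log A+\log(1/\delta)\big)}{\varepsilon^2}.$$
*This holds even if the algorithm knows $P$ and $d_0$.*

The proof, in Appendix D, uses states that the minimizing expert leaves with probability $1/H$ per step. The way it leaves encodes about $\log_2A$ hidden signs. The maximizing player has an action for each sign pattern, so it can exploit all of the learner's wrong signs at once.

## 4 Avoiding concentrability with the optimal number of queries

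Theorem 3.2 shows that a fixed dataset costs a full factor $\mathcal C_{\max}$. We now remove this factor by interaction, at the price of only a logarithm.

### 4.1 An efficient algorithm with capped queries

We state the algorithm for $n$ players, with expert $\pi^E=(\pi^E_1,\dots,\pi^E_n)$. In this section $n=2$ and $(\pi_1,\pi_2)=(\mu,\nu)$. The index $-i$ denotes all players other than $i$.

Like MAIL-WARM, the algorithm lets one player explore while the others follow the expert, and then applies BC. It differs in three ways.

- **Queries are capped.** A state is *full* once $m$ expert answers are stored there. From then on the cloned policy replaces the expert at that state, so further exploration through it costs no queries.
- **Exploration targets states.** A state that holds $k<m$ answers gives an exploration reward proportional to $1/k$. A model-free method maximizes this reward.
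- **Stored answers are held out.** At a state that is not full, one query drives the trajectory and a second one is stored. The stored answers do not influence the run until the state is full.

The parameters are
$$\lambda=\frac{\varepsilon}{32H},\qquad L=\log\frac{18nSA}{\delta},\qquad m=\Big\lceil\frac{12HL}{\lambda^2}\Big\rceil,\qquad\beta=1-\frac1{2H}.$$
The exploration reward is $u(0)=1$, $u(k)=\min\{1,24L/(\lambda k)\}$ for $0<k<m$, and $u(m)=0$. The stage lengths are $\ell_1=\lceil4H\rceil$ and $\ell_{j+1}=\lfloor(1+\frac1{2H})\ell_j\rfloor$. The number of steps $T$ is the least positive integer such that
$$T\ge\frac{4nH}{\lambda}\Big(\frac{24SL(1+\log m)}{\lambda}+19nSAH\iota^2\Big),\qquad\text{where }\iota=\log\frac{3nSAT}{\delta}.\tag{1}$$

> **Algorithm 1: Capped-query Multi-Agent Imitation Learning (CAP-MAIL)**
>
> Start with empty lists $\mathcal D(s)$ and with $U_i(s,a)=1$. Every triple $(i,s,a)$ of a player, a state and an action of that player starts in stage 1.
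>
> At all times, let $W_i(s)=\min\{1,\ u(|\mathcal D(s)|)+\max_aU_i(s,a)\}$. Let $\widehat\pi_i(\cdot\mid s)$ be the empirical law of player $i$'s actions in $\mathcal D(s)$, or the uniform law if $\mathcal D(s)$ is empty.
>
> Draw $(s_1,i_1)\sim d_0\otimes\mathrm{Unif}[n]$. For $t=1,\dots,T$, with $(s,i)=(s_t,i_t)$:
>
> 1. Player $i$ plays $a_t=\arg\max_aU_i(s,a)$, with ties broken in a fixed order.
> 2. If $|\mathcal D(s)|<m$, query the expert at $s$ and let the other players play its answer. Otherwise they sample from $\widehat\pi_{-i}(\cdot\mid s)$. Observe the next state $s_t'$.
> 3. Draw $c_t\sim\mathrm{Ber}(\beta)$. Record $Y_t=c_tW_i(s_t')$ in the current stage of $(i,s,a_t)$.
> 4. If $|\mathcal D(s)|<m$, query the expert at $s$ again and append the answer to $\mathcal D(s)$.
> 5. If the current stage $j$ of $(i,s,a_t)$ now holds $\ell_j$ records, with sum $\Sigma$, close it, open stage $j+1$, and set
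> $$U_i(s,a_t)\leftarrow\min\Big\{U_i(s,a_t),\ \frac\gamma\beta\cdot\frac{\Sigma+\iota}{\ell_j}\Big\}.$$
> 6. If $c_t=0$, or a stage has just closed, or $s$ has just become full, start a new trajectory with $(s_{t+1},i_{t+1})\sim d_0\otimes\mathrm{Unif}[n]$. Otherwise set $(s_{t+1},i_{t+1})=(s_t',i)$.
>
> Return $\widehat\pi$.

Because of the restarts in line 6, each trajectory is generated by one fixed stationary policy profile.

**Theorem 4.1 (Main result).** *Let $\varepsilon\in(0,H]$ and $\delta\in(0,1/2]$. In every two-player zero-sum Markov game, Algorithm 1 returns an $\varepsilon$-NE with probability at least $1-\delta$. It makes at most*
$$2Sm=O\Big(\frac{H^3S\log(SA/\delta)}{\varepsilon^2}\Big)$$
*expert queries. It takes $T=\widetilde O(H^3S/\varepsilon^2+H^3SA/\varepsilon)$ environment steps, each requiring $O(A)$ operations.*

*Proof sketch.* Normalize values to $[0,1]$. At a state with $k$ stored answers, cloning changes the mean of a fixed function by at most $\lambda$ times its variance, plus $4L/(\lambda k)$. The variances telescope along a trajectory, so they contribute $O(\lambda)$ in total. The terms $4L/(\lambda m)$ at full states also sum to $O(\lambda)$.

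For the remaining terms, we show that a concave transform of $W_i$ dominates their discounted sum under every deviation of player $i$. Concavity absorbs the sampling noise, which is why the small bonus $\iota/\ell_j$ suffices. A second telescoping argument gives $\langle d_0,W_i\rangle\le\lambda$ after $T$ steps. The full proof is in Appendix E.

Since the gap never exceeds $2H$, taking $\delta=\varepsilon/(2H)$ gives an expected gap of at most $2\varepsilon$. This is the form of the guarantee for MURMAIL.

**Remark 4.1.** The same algorithm works in $n$-player general-sum games, with $O(H^3S\log(nSA/\delta)/\varepsilon^2)$ queries for a joint action. It also applies to episodic games. Both extensions are proved in Appendix F.

### 4.2 Necessity of every factor in interactive MAIL

**Theorem 4.2.** *There is a universal constant $c>0$ with the following property. Let $S\ge5$, $A\ge3$, $H\ge\log_2S$, $\varepsilon\le H/96$ and $\delta\le1/8$. Suppose an interactive algorithm returns an $\varepsilon$-NE with probability at least $1-\delta$ on every instance with at most $S$ states and at most $A$ actions per player.*

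*(a) If it makes at most $Q$ queries, then $Q\ge cH^3S\log(SA/\delta)/\varepsilon^2$. This holds even if it knows $P$ and $d_0$ and may query any state without visiting it.*

*(b) If it takes at most $T$ environment steps in the protocol of Section 2, then $T\ge cH^2SA/\varepsilon$.*

The proof is in Appendix D. Part (a) matches Theorem 4.1, including the logarithm. Thus knowledge of the transitions saves at most a constant factor in the worst-case number of queries. Part (b) shows that the number of environment steps must grow linearly in $A$, although the number of queries need not.

## 5 Conclusion and Future Directions

We have determined the minimax amount of expert data for tabular zero-sum MAIL, with and without interaction. Up to a logarithm, interaction saves exactly the factor $\mathcal C_{\max}$. Several questions remain.

**Environment steps.** By Theorem 4.2(a), the term $H^3S/\varepsilon^2$ in $T$ is necessary for algorithms that make a bounded number of queries per step. The term $H^3SA/\varepsilon$ exceeds the lower bound of Theorem 4.2(b) by a factor $H$. We do not know which is right.

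**Other regimes.** Theorem 4.2 assumes $H\ge\log_2S$, so that a deviating player has time to reach any state. We do not prove a matching lower bound for shorter horizons or for episodic games.

**Function approximation.** It is open whether capping the queries gives a similar saving in linear Markov games.

## References

- I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*, 1994.
- M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- Y. Babichenko, S. Barman, R. Peretz. Empirical distribution of equilibrium play and its testing application. *Math. Oper. Res.*, 2017. arXiv:1310.7654.
- A. Bergerault, V. Cevher, N. Mehr. Matching multiple experts: on the exploitability of multi-agent imitation learning. *ICLR*, 2026. arXiv:2602.21020.
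- R. Brafman, M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 2002.
- O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. *ALT*, 2021.
- D. J. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.
- T. Freihaut, L. Viano, V. Cevher, M. Geist, G. Ramponi. Learning equilibria from data: provably efficient multi-agent imitation learning. *NeurIPS*, 2025. arXiv:2505.17610.
- T. Freihaut, L. Viano, E. Nevali, V. Cevher, M. Geist, G. Ramponi. Rate optimal learning of equilibria from data. *AISTATS*, 2026. arXiv:2510.09325.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu. Reward-free exploration for reinforcement learning. *ICML*, 2020.
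- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- R. Lipton, E. Markakis, A. Mehta. Playing large games using simple strategies. *EC*, 2003.
- P. Ménard, O. D. Domingues, A. Jonsson, E. Kaufmann, E. Leurent, M. Valko. Fast active learning for pure exploration in reinforcement learning. *ICML*, 2021.
- J. Tang, G. Swamy, F. Fang, Z. S. Wu. Multi-agent imitation learning: value is easy, regret is hard. *NeurIPS*, 2024.
- L. Viano, T. Freihaut, E. Nevali, V. Cevher, M. Geist, G. Ramponi. Multi-agent imitation learning with function approximation: linear Markov games and beyond. *ICML*, 2026. arXiv:2602.22810.
- Z. Zhang, Y. Zhou, X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*, 2020.

## Contents of Appendix

Appendix A fixes notation and Appendix B discusses related work. Appendices C, D and E prove the BC bound, the lower bounds and the main theorem. Appendix F contains the extensions. Appendix G proves two general lemmas, which do not depend on the other results.

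## A Notation

For a distribution $p$ and a function $f$, we write $pf$ for the mean and $\mathrm{Var}_p(f)$ for the variance. We write $x_+=\max\{x,0\}$. Joint actions are denoted by $\mathbf a$. For a policy profile $\sigma$, we write $\sigma_s$ for its law on joint actions at $s$ and $P^\sigma$ for its state transition matrix.

The upper bounds use normalized values. Set $\bar r=(1+r)/2\in[0,1]$. For $v:\mathcal S\to[0,1]$ define
$$q_v(s,\mathbf a)=(1-\gamma)\bar r(s,\mathbf a)+\gamma\sum_{s'}P(s'\mid s,\mathbf a)v(s')\in[0,1].$$
The normalized value $v^\sigma=\frac12+\frac{V^\sigma}{2H}$ takes values in $[0,1]$ and solves $v^\sigma(s)=\sigma_sq_{v^\sigma}(s,\cdot)$. A difference of normalized values is converted back by multiplying by $2H$.

## B Related Work

**Multi-Agent Imitation Learning.** The closest works are Freihaut et al. (2025, 2026) and Viano et al. (2026). We take the problem, the coefficient $\mathcal C_{\max}$ and the decomposition (2) from the first. The scheme of exploring against the expert and then cloning comes from the second. The third also bounds BC through a feature-level coefficient, which can be smaller than $\mathcal C_{\max}$ in particular games. Tang et al. (2024) and Bergerault et al. (2026) study how imitation error propagates to exploitability.

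**Sampling from equilibria.** In normal-form games, logarithmically many samples from an equilibrium form an approximate equilibrium (Althöfer, 1994; Lipton et al., 2003). Babichenko et al. (2017) showed that $O(\log A+\log n)$ samples suffice at constant accuracy, using a concentration inequality for products of empirical distributions. Our logarithmic dependence on $A$ and $n$ has the same origin. Lemma G.1 is a variance-sensitive version of their inequality, proved with Hoeffding's (1963) averaging argument for U-statistics.

**Single-agent learning.** Summing variances along a trajectory is the standard route to the factor $H^3$ (Azar et al., 2013). Foster et al. (2024) give variance-dependent bounds for single-agent BC. Our exploration builds on reward-free learning (Jin et al., 2020), the $1/k$ bonuses of Ménard et al. (2021), the stage-based updates of Zhang et al. (2020), and the freezing of known states in R-max (Brafman and Tennenholtz, 2002). The lower bounds use self-loops as in Azar et al. (2013), a tree as in Domingues et al. (2021), and Assouad's hypercube method.

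## C Proof of the BC upper bound

*Proof of Theorem 3.1.* Assume $C:=\mathcal C_{\max}<\infty$. Put $\Lambda=S\log(10A)+\log(12/\delta)$ and $x=HC\Lambda/N$. Choose deterministic best responses $\mu^\star\in\mathrm{br}(\widehat\nu)$ and $\nu^\star\in\mathrm{br}(\widehat\mu)$. The expert is an equilibrium, so $\langle d_0,V^{\mu^\star,\nu^E}\rangle\le\langle d_0,V^{\mu^E,\nu^\star}\rangle$. Hence
$$\text{Nash-Gap}(\widehat\mu,\widehat\nu)\le\langle d_0,V^{\mu^\star,\widehat\nu}-V^{\mu^\star,\nu^E}\rangle+\langle d_0,V^{\mu^E,\nu^\star}-V^{\widehat\mu,\nu^\star}\rangle.\tag{2}$$
We bound the first term by $28H\sqrt x$. The second is symmetric.

**Step 1: rare states.** Let $\mathcal R=\{s:N(s)\le N\rho(s)/2\}$. By the multiplicative Chernoff bound, a fixed set of $\rho$-mass above $8\Lambda/N$ receives at most half its expected number of samples with probability at most $e^{-\Lambda}$. A union bound over all sets of states gives $\rho(\mathcal R)\le8\Lambda/N$, except with probability $2^Se^{-\Lambda}$.

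**Step 2: a uniform deviation bound.** Let $\mathcal M$ be the set of deterministic policies $\mu$ with $d^{\mu,\nu^E}\le C\rho$. This set does not depend on the data, and it contains $\mu^\star$.

Fix $\mu\in\mathcal M$ and put $D=Hd^{\mu,\nu^E}$. Let $\mathcal L_\mu$ be the span of the functions $(s,b)\mapsto\bar r(s,\mu(s),b)$ and $(s,b)\mapsto P(s'\mid s,\mu(s),b)$ for $s'\in\mathcal S$. On this space define a norm and a random seminorm by
$$\|f\|_\mu^2=\max\Big\{\|f\|_\infty^2,\ \sum_sD(s)\mathrm{Var}_{\nu^E_s}f(s,\cdot)\Big\},\qquad X_\mu(f)=\sum_sD(s)\,\big|(\widehat\nu_s-\nu^E_s)f(s,\cdot)\big|.$$
Since $\dim\mathcal L_\mu\le S+1$, the unit ball contains a $\frac12$-net of size at most $5^{S+1}$.

Fix $f$ in the net and signs $z\in\{\pm1\}^{\mathcal S}$. Condition on the sampled states. Outside $\mathcal R$ we have $D(s)/N(s)\le\kappa:=2HC/N$. Therefore
$$\sum_{s\notin\mathcal R}z_sD(s)(\widehat\nu_s-\nu^E_s)f(s,\cdot)$$
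is a sum of independent centered variables, one for each sample outside $\mathcal R$. Each is bounded by $2\kappa$, and the total variance is
$$\sum_{s\notin\mathcal R}\frac{D(s)^2}{N(s)}\mathrm{Var}_{\nu^E_s}f(s,\cdot)\le\kappa .$$
By Bernstein's inequality, the sum is at most $\sqrt{2\kappa\Lambda}+\frac43\kappa\Lambda\le2\sqrt x+3x$, except with probability $e^{-\Lambda}$.

Take a union bound over $\mu$, $f$, $z$, both players and Step 1. The total failure probability is at most $(2A^S5^{S+1}2^S+2^S)e^{-\Lambda}\le\delta$. We work on the complementary event.

The states in $\mathcal R$ contribute at most $2HC\rho(\mathcal R)\le16x$ to $X_\mu(f)$. Thus $X_\mu\le2\sqrt x+19x$ on the net. The supremum of a seminorm on the unit ball is at most twice its maximum on a $\frac12$-net. So, with $y:=4\sqrt x+38x$,
$$X_\mu(f)\le y\|f\|_\mu\qquad\text{for all }\mu\in\mathcal M\text{ and }f\in\mathcal L_\mu.\tag{3}$$

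**Step 3: bounding the variance by the error.** Take $\mu=\mu^\star$, $\sigma=(\mu,\nu^E)$, $v=v^{\mu,\widehat\nu}$ and $f(s,b)=q_v(s,\mu(s),b)$. Then $f\in\mathcal L_\mu$. Put
$$\xi(s)=\sigma_sq_v(s,\cdot)-v(s)=(\nu^E_s-\widehat\nu_s)f(s,\cdot),\qquad X=X_\mu(f)=\sum_sD(s)|\xi(s)|.$$
Every function $h$ on $\mathcal S$ satisfies $\langle D,h-\gamma P^\sigma h\rangle=\langle d_0,h\rangle$. With $h=v^\sigma-v$ this gives $\langle d_0,v^\sigma-v\rangle=\langle D,\xi\rangle$. Hence $|\langle d_0,v-v^\sigma\rangle|\le X$.

Now sum Lemma G.2(a) against $D$, and use the same identity with $h=(1-v)^2\ge0$. This gives
$$\sum_sD(s)\mathrm{Var}_{\nu^E_s}f(s,\cdot)\le1+2X .$$
So $\|f\|_\mu\le1+X$, and (3) yields $X\le y(1+X)$.

If $\sqrt x\le1/14$, then $y\le7\sqrt x\le\frac12$ and $X\le14\sqrt x$. Otherwise $|\langle d_0,v-v^\sigma\rangle|\le1\le14\sqrt x$. In both cases the first term of (2) is at most $28H\sqrt x$. ∎

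## D Proofs of the lower bounds

### D.1 The gadget

Fix integers $G,k\ge1$ and a parameter $\theta=(\theta_{g,j})\in\{\pm1\}^{G\times k}$. Let $\eta=48\varepsilon/H\le\frac12$. The action sets are
$$\mathcal A=\{0\}\cup\{\pm1\}^k,\qquad\mathcal B=\{0\}\cup\big([k]\times\{\pm1\}\big).$$
Both have size at most $A$ when $k\le k_A:=\lfloor\log_2(A-1)\rfloor$.

There are two absorbing states $s_+$ and $s_-$, with rewards $+1$ and $-1$. There are also $G$ *gadget* states. At gadget $g$ the game is as follows.

- If player 2 plays $0$, the state does not change.
- If player 2 plays $(j,z)$, the game moves to $s_+$ when $a=0$ or $a_j=z$, and to $s_-$ otherwise.
- The reward is $-\gamma$ if $a=0$, and $-\gamma\eta\langle a,\theta_g\rangle/k$ if $a\in\{\pm1\}^k$.

The expert $\mu^E(\cdot\mid g)$ is uniform on $\{\pm1\}^k$, and
$$\nu^E(0\mid g)=\gamma,\qquad\nu^E((j,z)\mid g)=\frac{1+z\eta\theta_{g,j}}{2kH}.$$

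Assign the value $0$ to $g$ and $\pm H$ to $s_\pm$. Against $\nu^E$, every action of player 1 then has expected reward plus discounted continuation equal to $0$. The same holds for every action of player 2 against $\mu^E$. Hence
$$V^{\mu,\nu^E}(g)=V^{\mu^E,\nu}(g)=0\qquad\text{for all }\mu,\nu.\tag{4}$$

Given an output $\widehat\nu$, put $x_{g,j}=\widehat\nu((j,1)\mid g)-\widehat\nu((j,-1)\mid g)$. Let $\widehat\theta_{g,j}=\mathrm{sign}(x_{g,j})$, with $\mathrm{sign}(0)=1$. Let $h_g$ be the fraction of $j\in[k]$ with $\widehat\theta_{g,j}\ne\theta_{g,j}$.

**Lemma D.1.** *For every gadget $g$, $\max_\mu V^{\mu,\widehat\nu}(g)\ge\gamma H\eta h_g/3=16\gamma\varepsilon h_g$.*

*Proof.* Let $p=1-\widehat\nu(0\mid g)$. If $p>2/H$, then always playing $0$ at $g$ earns
$$\frac{\gamma(Hp-1)}{1-\gamma+\gamma p}\ge\gamma H\,\frac{Hp-1}{Hp+1}\ge\frac{\gamma H}3 .$$
If $p\le2/H$, then always playing $a\in\{\pm1\}^k$ earns
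$$\frac{\gamma\sum_ja_j(Hx_{g,j}-\eta\theta_{g,j}/k)}{1-\gamma+\gamma p}.$$
The denominator is at most $3/H$. Choose $a$ so that every summand is nonnegative. Each $j$ with $\widehat\theta_{g,j}\ne\theta_{g,j}$ then contributes at least $\eta/k$ to the sum. ∎

**Lemma D.2.** *Consider a procedure that learns about $\theta$ only through draws from $\nu^E(\cdot\mid g)$ at adaptively chosen gadgets. Suppose that, under every $\theta$, the number of draws is bounded and has mean at most $Q$. Let $\delta\le1/8$.*

*(a) If $\mathbb P_\theta(\frac1G\sum_gh_g\le\frac14)\ge\frac78$ for all $\theta$, then $Q\ge GkH/(24\eta^2)$.*

*(b) If $k=1$ and $\mathbb P_\theta(\widehat\theta=\theta)\ge1-\delta$ for all $\theta$, then $Q\ge GH\log(G/\delta)/(6\eta^2)$.*

*Proof.* Let $\theta'$ be $\theta$ with coordinate $(g,j)$ flipped. The laws of one draw at $g$ under $\theta$ and $\theta'$ have KL divergence
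$$\frac{\eta}{kH}\log\frac{1+\eta}{1-\eta}\le\frac{3\eta^2}{kH}.$$
By the chain rule (Lattimore and Szepesvári, 2020, Lemma 15.1), $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})$ equals this divergence times the expected number of draws at $g$ under $\theta$. Write $\mathrm{avg}$ for the uniform average over $(\theta,g,j)$. Then
$$\mathrm{avg}\ \mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le\frac{3\eta^2Q}{GkH}.\tag{5}$$

(a) Suppose the claim fails. Then (5) is below $\frac18$. By the inequalities of Pinsker and Jensen, $\mathrm{avg}\ \mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le\frac14$. The error probabilities for coordinate $(g,j)$ under $\theta$ and $\theta'$ sum to at least $1-\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})$. So the expected fraction of wrong signs, averaged over $\theta$, is at least $\frac38$. The hypothesis bounds it by $\frac14+\frac34\cdot\frac18<\frac38$, a contradiction.

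(b) The binary divergence satisfies $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$. Data processing for the event $\{\widehat\theta=\theta\}$ therefore gives
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\ge\tfrac78\log\frac1{\mathbb P_{\theta'}(\widehat\theta=\theta)}-\log2 .$$
Under $\theta'$, the probabilities of outputting its $G$ neighbors sum to at most $\delta$. Hence $\mathrm{avg}\ \mathbb P_{\theta'}(\widehat\theta=\theta)\le\delta/G$. By Jensen's inequality, the left side of (5) is at least $\frac78\log(G/\delta)-\log2\ge\frac12\log(G/\delta)$. ∎

In the next two constructions, all added states have reward $0$, and the expert's behavior outside the gadgets does not depend on $\theta$. By (4), $\langle d_0,V^{\mu,\nu^E}\rangle=\langle d_0,V^{\mu^E,\nu}\rangle=0$ for all $\mu,\nu$. So the expert is an equilibrium, and
$$\text{Nash-Gap}(\widehat\mu,\widehat\nu)\ge\max_\mu\langle d_0,V^{\mu,\widehat\nu}\rangle .$$
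Moreover, $P$, $d_0$ and $\mu^E$ do not depend on $\theta$.

### D.2 Proof of Theorem 3.2

Add an initial state $s_0$ and an absorbing state $s_\circ$. At $s_0$, action $0$ of player 1 leads to a uniformly random gadget, and all other actions lead to $s_\circ$. The expert plays $0$ with probability $w=4/C\le\frac12$.

The expert occupancy $\rho$ does not depend on $\theta$. The table lists it, together with a bound on the occupancy of an arbitrary policy pair.

| State | $\rho$ | Any policy pair |
|---|---|---|
| $s_0$ | $1-\gamma$ | $1-\gamma$ |
| $s_\circ$ | $\gamma(1-w)$ | $\le\gamma$ |
| each gadget | $\frac{w\gamma}{(1+\gamma)G}$ | $\le\gamma/G$ |
| each of $s_\pm$ | $\frac{w\gamma^2}{2(1+\gamma)}$ | $\le\gamma^2$ |

Thus $\mathcal C_{\max}\le4/w=C$. The expected number of samples at gadgets is at most $Nw/2$, so Lemma D.2 applies with $Q=2N/C$.

By Lemma D.1 and $\gamma\ge\frac12$, the gap is at least $4\varepsilon\cdot\frac1G\sum_gh_g$. Hence an $\varepsilon$-NE has $\frac1G\sum_gh_g\le\frac14$. Apply Lemma D.2(a) with $G=S-4$ and $k=k_A$, and Lemma D.2(b) with $G=k=1$. We obtain
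$$\frac{2N}C\ge\frac H{\eta^2}\max\Big\{\frac{(S-4)k_A}{24},\ \frac{\log(1/\delta)}6\Big\}.$$
Substituting $\eta=48\varepsilon/H$ proves the theorem. ∎

### D.3 Proof of Theorem 4.2

Let $G$ be the largest power of two with $2G+1\le S$, so that $G\ge S/4$. The game starts at the root of a complete binary tree with $G$ leaves. At each internal node the reward is $0$, and the action of player 1 selects the child. Since $1+\log_2G\le\log_2S\le H$ and $H\ge2$,
$$\gamma^{1+\log_2G}\ge(1-1/H)^H\ge\tfrac14.\tag{6}$$

**(a)** Let the leaves be the gadgets. Player 1 can walk to any leaf. By Lemma D.1 and (6), the gap is at least $4\varepsilon\max_gh_g$. Hence an $\varepsilon$-NE has $\max_gh_g\le\frac14$, which for $k=1$ means $\widehat\theta=\theta$. Apply Lemma D.2(a) with $k=k_A$, and Lemma D.2(b) with $k=1$. We obtain
$$Q\ge\frac{GH}{\eta^2}\max\Big\{\frac{k_A}{24},\ \frac{\log(G/\delta)}6\Big\}\ge c\,\frac{H^3S\log(SA/\delta)}{\varepsilon^2}.$$

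**(b)** Keep the tree, and give the players $A$ and $2$ actions respectively. In the *null game*, the leaves are absorbing with reward $0$, and there is one further absorbing state $s_\star$ that cannot be reached. Fix any expert behavior outside $s_\star$. In the null game, some pair $(g,a)$ of a leaf and an action of player 1 is played at most $T/(GA)$ times in expectation.

For $b^\star\in\{1,2\}$, modify the null game as follows. The pair $(g,a)$ leads to $s_\star$ with probability $p=32\varepsilon/H^2\le1/H$. At $s_\star$ the reward is $\mathbb 1\{b\ne b^\star\}$, and $\nu^E$ plays $b^\star$. Rewards are nonnegative and vanish under $\nu^E$, so the expert is an equilibrium of value $0$. By (6), the gap is at least
$$\gamma^{\log_2G}\,\frac{\gamma p}{1-\gamma+\gamma p}\,H\big(1-\widehat\nu(b^\star\mid s_\star)\big)\ge4\varepsilon\big(1-\widehat\nu(b^\star\mid s_\star)\big).$$
So no output is an $\varepsilon$-NE of both modified games.

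Couple the runs in the three games until the first transition to $s_\star$. Such a transition occurs with probability at most $pT/(GA)$. If this is at most $\frac12$, the failure probabilities in the two modified games sum to at least $\frac12>2\delta$, a contradiction. Hence $T>GA/(2p)\ge H^2SA/(256\varepsilon)$. ∎

## E Analysis of Algorithm 1

We work with $n\ge2$ players, each with at most $A$ actions and with rewards $r_i\in[-1,1]$. The expert $\pi^E$ is any stationary product profile. Theorem 4.1 will follow from the next statement.

**Proposition E.1.** *With probability at least $1-\delta$, the output of Algorithm 1 satisfies, for every player $i$,*
$$\max_{\pi_i}\langle d_0,V_i^{\pi_i,\widehat\pi_{-i}}\rangle\le\max_{\pi_i}\langle d_0,V_i^{\pi_i,\pi^E_{-i}}\rangle+\frac\varepsilon2,\qquad\langle d_0,V_i^{\widehat\pi}\rangle\ge\langle d_0,V_i^{\pi^E}\rangle-\frac\varepsilon2 .$$

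### E.1 Setup

For each state $s$, draw in advance the list of $m$ independent expert answers that line 4 will reveal. For each step $t$, draw a fresh pair $(\bar s_t,\bar i_t)\sim d_0\otimes\mathrm{Unif}[n]$, which is used if line 6 restarts. Let $\mathcal F_t$ be generated by all the lists and by the run up to the start of step $t$. Thus $(s_t,i_t,a_t)$ is $\mathcal F_t$-measurable.

Write $U_{i,t}$ and $W_{i,t}$ for the tables at the start of step $t$. Both take values in $[0,1]$ and are nonincreasing in $t$. The symbols $U_i$, $W_i$, $\widehat\pi$ and $N(s)=|\mathcal D(s)|$ refer to the end of the run. Let $\tau_s$ be the first $t$ such that $s$ is full at the start of step $t$, or $T+1$ if there is none.

For a given player $i$, let $P^E_{s,a}$ be the law of the next state when $i$ plays $a$ at $s$ and the others follow $\pi^E_{-i}$. Define $\widehat P_{s,a}$ in the same way with $\widehat\pi_{-i}$. Let $P_t$ be the law of $s_t'$ given $\mathcal F_t$. If step $t$ plays the triple $(i,s,a)$, then
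$$P_t=P^E_{s,a}\ \text{ if }t<\tau_s,\qquad P_t=\widehat P_{s,a}\ \text{ if }t\ge\tau_s .$$

We use the functions
$$\phi(x)=1-e^{-x},\qquad\psi(x)=x-\frac{x^2}4,\qquad\Psi=\psi\circ\phi .$$
The function $\phi$ is increasing and concave on $[0,\infty)$. The function $\psi$ is increasing, concave and $1$-Lipschitz on $[0,1]$. Both vanish at $0$. For $x\in[0,1]$ we have $\Psi'(x)=(e^{-x}+e^{-2x})/2\in[\frac14,1]$.

Finally, put $\zeta(s)=4L/(\lambda N(s))$ whenever $N(s)\ge1$.

### E.2 Accuracy of the cloned policies

Let $v_i^\dagger=\max_{\pi_i}v_i^{\pi_i,\pi^E_{-i}}$ be the optimal normalized value of player $i$ against the expert, and let $v_i^E=v_i^{\pi^E}$. Let $q_i^\dagger$ and $q_i^E$ be the corresponding functions $q_v$, formed with the reward $\bar r_i$. Define also
$$f_{i,s,a}(\mathbf a_{-i})=\gamma\sum_{s'}P(s'\mid s,a,\mathbf a_{-i})\,\phi\big(W_{i,\tau_s}(s')\big).$$

**Lemma E.2.** *With probability at least $1-\delta/3$, for all $i$, $a$ and $s$ with $N(s)\ge1$, the inequality*
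$$|\widehat pf-pf|\le\lambda\,\mathrm{Var}_{\widehat p}(f)+\zeta(s)$$
*holds in each of the following cases:*

- *$(p,\widehat p)=(\pi^E_{-i}(\cdot\mid s),\widehat\pi_{-i}(\cdot\mid s))$, with $f=q_i^\dagger(s,a,\cdot)$ or $f=f_{i,s,a}$;*
- *$(p,\widehat p)=(\pi^E_s,\widehat\pi_s)$, with $f=q_i^E(s,\cdot)$.*

*Proof.* Fix $s$. Before step $\tau_s$, the run depends on the length of $\mathcal D(s)$ but not on its entries. From step $\tau_s$ on, that length does not change. So $N(s)$ and $(W_{i,\tau_s})_i$ are functions of the randomness other than the list of $s$, and they are independent of that list.

Condition on them. The at most $3nA$ test functions at $s$ are then fixed, and $\mathcal D(s)$ consists of $N(s)$ independent draws from $\pi^E_s$. By Lemma G.1 and a union bound, the total failure probability is at most $6nSAe^{-L}=\delta/3$. ∎

### E.3 Validity of the bonuses

**Lemma E.3.** *With probability at least $1-\delta/3$, the following holds. Every triple $(i,s,a)$ with $U_i(s,a)<1$ was played at some step $t$ for which*
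$$\gamma P_t\phi(W_{i,t})\le\phi(U_i(s,a)).$$

*Proof.* Fix a triple and an index $j\le T$. Let $I$ be the set of steps in stage $j$ of this triple. The event $\{t\in I\}$ belongs to $\mathcal F_t$. On this event,
$$\mathbb E[e^{-Y_t}\mid\mathcal F_t]=1-\beta P_t\phi(W_{i,t}).$$
Hence $\prod_{t\in I}e^{-Y_t}/(1-\beta P_t\phi(W_{i,t}))$ is the final value of a nonnegative martingale with mean $1$. By Markov's inequality and a union bound, all these products are at most $e^\iota$, except with probability $nSATe^{-\iota}=\delta/3$.

If $U_i(s,a)<1$, then $U_i(s,a)=\frac\gamma\beta x$, where $x=(\Sigma+\iota)/\ell_j$ for some closed stage $j$. For that stage,
$$\prod_{t\in I}\big(1-\beta P_t\phi(W_{i,t})\big)\ge e^{-\ell_jx}.$$
One of the $\ell_j$ factors is therefore at least $e^{-x}$. That is, $\beta P_t\phi(W_{i,t})\le\phi(x)$ for some $t\in I$. Multiply by $\gamma/\beta\le1$. Concavity gives $\frac\gamma\beta\phi(x)\le\phi(\frac\gamma\beta x)$, which completes the proof. ∎

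The next lemma transfers this bound to the game in which the other players follow the cloned policies at every state.

**Lemma E.4.** *Let $\Phi_i=2\Psi(W_i)+\lambda$. On the events of Lemmas E.2 and E.3, every state with $\Phi_i(s)<\frac12$ has $N(s)\ge1$ and satisfies*
$$\Phi_i(s)\ge\zeta(s)+\gamma\widehat P_{s,a}\Phi_i\qquad\text{for all actions }a\text{ of player }i.$$

*Proof.* Since $\Psi(1)\ge\frac14$, we have $W_i(s)<1$. Hence $W_i(s)=u(N(s))+\max_aU_i(s,a)$, and both terms are below $1$. In particular $N(s)\ge1$. Fix $a$, and take the step $t$ given by Lemma E.3. We claim that
$$\gamma\widehat P_{s,a}\Psi(W_i)\le\Psi(U_i(s,a))+\zeta(s).\tag{7}$$
We use the following form of Jensen's inequality. Since $\psi(0)=0$, every distribution $P'$ and every $[0,1]$-valued function $h$ satisfy $\gamma P'\psi(h)\le\psi(\gamma P'h)$.

Suppose first that $t\ge\tau_s$. Then $P_t=\widehat P_{s,a}$ and $W_i\le W_{i,t}$. Therefore
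$$\gamma\widehat P_{s,a}\Psi(W_i)\le\psi\big(\gamma P_t\phi(W_{i,t})\big)\le\Psi(U_i(s,a)).$$

Suppose next that $t<\tau_s$. Let $f=f_{i,s,a}$, $p=\pi^E_{-i}(\cdot\mid s)$ and $\widehat p=\widehat\pi_{-i}(\cdot\mid s)$. Since $P_t=P^E_{s,a}$ and $W_{i,\tau_s}\le W_{i,t}$, we have $pf\le\phi(U_i(s,a))$. Now use $W_i\le W_{i,\tau_s}$ and apply Jensen's inequality for each $\mathbf a_{-i}$. This gives
$$\begin{aligned}\gamma\widehat P_{s,a}\Psi(W_i)\le\widehat p\,\psi(f)&=\psi(\widehat pf)-\tfrac14\mathrm{Var}_{\widehat p}(f)\\&\le\psi(pf)+|\widehat pf-pf|-\tfrac14\mathrm{Var}_{\widehat p}(f)\\&\le\Psi(U_i(s,a))+\zeta(s).\end{aligned}$$
The last step uses Lemma E.2 and $\lambda\le\frac14$. This proves (7).

Since $\Psi'\ge\frac14$ on $[0,1]$, we have $\Psi(W_i(s))\ge\Psi(U_i(s,a))+u(N(s))/4$. Together with (7), this gives
$$\Phi_i(s)-\gamma\widehat P_{s,a}\Phi_i\ge\frac{u(N(s))}2+\frac\lambda H-2\zeta(s).$$
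If $N(s)<m$, then $u(N(s))=6\zeta(s)$, because $u(N(s))<1$. If $N(s)=m$, then $\lambda/H\ge3\zeta(s)$ by the choice of $m$. In both cases the right side is at least $\zeta(s)$. ∎

### E.4 Bounding the exploration value

**Lemma E.5.** *With probability at least $1-\delta/3$, $\langle d_0,W_i\rangle\le\lambda$ for all $i$.*

*Proof.* **Number of stages.** Since $\ell_j\ge4H$, we have $\ell_{j+1}\ge(1+\frac1{4H})\ell_j$. So each triple closes at most $J:=5H\iota$ stages, because $\log T\le\iota$. We also have $\ell_1\le5H$ and $\gamma\ell_{j+1}\le\beta\ell_j$.

**Upper bound on the visited values.** Put $X_t=W_{i_t,t}(s_t)$. Since $a_t$ is greedy, $X_t$ is at most the current exploration reward at $s_t$ plus $U_{i_t,t}(s_t,a_t)$.

Every visit to a state that is not full lengthens its list. So the exploration rewards sum to at most
$$S\sum_{k<m}u(k)\le S+R,\qquad R:=\frac{24SL(1+\log m)}\lambda .$$

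The first stage of a triple contributes at most $\ell_1$ to $\sum_tU_{i_t,t}(s_t,a_t)$. If stage $j$ has closed with sum $\Sigma_j$, then stage $j+1$ contributes at most $\ell_{j+1}\frac\gamma\beta\frac{\Sigma_j+\iota}{\ell_j}\le\Sigma_j+\iota$. Each $Y_t$ belongs to exactly one stage. Therefore
$$\sum_{t\le T}X_t\le\sum_{t\le T}Y_t+S+R+nSA(5H+J\iota).\tag{8}$$

**Lower bound on the visited values.** Put $Z_t=(1-c_t)W_{\bar i_t,t}(\bar s_t)$. Call a step *special* if it closes a stage or fills a state. There are at most $S+nSAJ$ special steps, and $Y_t+Z_t\le1$ at each of them. At every other step,
$$Y_t+Z_t=W_{i_{t+1},t}(s_{t+1})\le X_{t+1}+\sum_{i,s}\big(W_{i,t}(s)-W_{i,t+1}(s)\big).$$
Summed over all $t$, the last term is at most $nS$. Since $X_{T+1}\le1=X_1$, we get
$$\sum_{t\le T}(Y_t+Z_t)\le\sum_{t\le T}X_t+nS+S+nSAJ.\tag{9}$$
Adding (8) and (9) shows that $\sum_{t\le T}Z_t\le R+18nSAH\iota^2$ on every run.

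**Conclusion.** By monotonicity of the tables, for every $i$,
$$\mathbb E[Z_t\mid\mathcal F_t]=\frac1{2nH}\sum_{i'}\langle d_0,W_{i',t}\rangle\ge\frac{\langle d_0,W_i\rangle}{2nH}.$$
Since $e^{-z}\le1-z/2$ on $[0,1]$, the variable $\exp\sum_{t\le T}(\frac12\mathbb E[Z_t\mid\mathcal F_t]-Z_t)$ has mean at most $1$. So with probability at least $1-\delta/3$, for every $i$,
$$\frac T{4nH}\langle d_0,W_i\rangle\le\sum_{t\le T}Z_t+\log\frac3\delta\le R+19nSAH\iota^2 .$$
The claim follows from (1). ∎

### E.5 Final bound

*Proof of Proposition E.1.* Work on the events of Lemmas E.2, E.3 and E.5, and fix $i$. Since $\Psi(x)\le x$, we have $\langle d_0,\Phi_i\rangle\le3\lambda$.

For the first inequality, let $\pi_i'$ be a deterministic best response to $\widehat\pi_{-i}$, and put $\sigma=(\pi_i',\widehat\pi_{-i})$. The Bellman optimality equation gives $\pi^E_{-i}(\cdot\mid s)\,q_i^\dagger(s,a,\cdot)\le v_i^\dagger(s)$ for all $a$. By Lemma E.2, every state with $N(s)\ge1$ therefore satisfies
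$$\sigma_sq_i^\dagger(s,\cdot)-v_i^\dagger(s)\le\lambda\,\mathrm{Var}_{\sigma_s}q_i^\dagger(s,\cdot)+\zeta(s).$$
Together with Lemma E.4, this verifies the hypotheses of Lemma G.2(b) for $v=v_i^\dagger$ and $\Phi=\Phi_i$. Hence
$$\langle d_0,v_i^\sigma-v_i^\dagger\rangle\le2\lambda+2\langle d_0,\Phi_i\rangle\le8\lambda .$$

For the second inequality, apply Lemma G.2(b) with $\sigma=\widehat\pi$, $\Phi=\Phi_i$, the reward $1-\bar r_i$ and $v=1-v_i^E$. Then $q_v=1-q_i^E$ and $\xi(s)=(\pi^E_s-\widehat\pi_s)q_i^E(s,\cdot)$. The first hypothesis is given by Lemma E.2. The second follows by averaging Lemma E.4 over $a\sim\widehat\pi_i(\cdot\mid s)$. Hence $\langle d_0,v_i^E-v_i^{\widehat\pi}\rangle\le8\lambda$.

Multiplying by $2H$ turns $8\lambda$ into $\varepsilon/2$. ∎

*Proof of Theorem 4.1.* Take $n=2$, $r_1=r$ and $r_2=-r$. Let $V^\star=\langle d_0,V^{\mu^E,\nu^E}\rangle$. The expert is an equilibrium, so the first inequality of Proposition E.1 gives
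$$\max_\mu\langle d_0,V^{\mu,\widehat\nu}\rangle\le V^\star+\frac\varepsilon2,\qquad\min_\nu\langle d_0,V^{\widehat\mu,\nu}\rangle\ge V^\star-\frac\varepsilon2 .$$
Thus the gap is at most $\varepsilon$. A state is queried only on its first $m$ visits, and twice on each. The bound on $T$ follows from (1), since $\iota$ is logarithmic in $T$. Each step evaluates a constant number of maxima over at most $A$ entries, and samples from $\widehat\pi_{-i}$ by picking a stored action uniformly at random. ∎

## F Extension to $n$-player general-sum and episodic games

For a product profile $\pi$, define $\mathrm{Gap}_i(\pi)=\max_{\pi_i'}\langle d_0,V_i^{\pi_i',\pi_{-i}}-V_i^\pi\rangle$.

**Theorem F.1.** *Consider an $n$-player general-sum game with any stationary product expert $\pi^E$. Let $\varepsilon\in(0,H]$ and $\delta\in(0,1/2]$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies*
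$$\mathrm{Gap}_i(\widehat\pi)\le\mathrm{Gap}_i(\pi^E)+\varepsilon\qquad\text{for all }i .$$
*It uses $O(H^3S\log(nSA/\delta)/\varepsilon^2)$ queries and $\widetilde O(nH^3S/\varepsilon^2+n^2H^3SA/\varepsilon)$ environment steps.*

*Proof.* Subtract the second inequality of Proposition E.1 from the first. The costs are $2Sm$ queries and $T$ steps. ∎

In particular, the expert need not be an exact equilibrium. To control the sum of the gaps, as Freihaut et al. (2025) do, run the algorithm with accuracy $\varepsilon/n$.

**Corollary F.2.** *Consider an episodic zero-sum game with horizon $H\ge2$, $S$ states, stage-dependent rewards and transitions, and a Markov equilibrium expert. For $\varepsilon\in(0,H]$ and $\delta\in(0,1/2]$, an $\varepsilon$-NE can be learned with probability at least $1-\delta$ from $O(H^4S\log(SAH/\delta)/\varepsilon^2)$ queries and $\widetilde O(H^4S/\varepsilon^2+H^4SA/\varepsilon)$ environment steps.*

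*Proof.* Form a discounted game with $\gamma=1-1/H$. Its states are the pairs $(s,h)\in\mathcal S\times[H]$, together with one absorbing state of reward $0$ that is entered after stage $H$. At stage $h$, use the transitions $P_h$ and the reward $\gamma^{H-h}r_h$.

Stationary policies of this game correspond to Markov policies of the episodic game. Initial values are multiplied by $\gamma^{H-1}\ge1/e$. Each step of the discounted game is simulated by at most one step of the episodic game. Apply Theorem 4.1 with $SH+1$ states and accuracy $\varepsilon/e$. ∎

## G Useful Results

**Lemma G.1 (Products of empirical marginals).** *Let $p=\bigotimes_{j\in I}p_j$ be a product distribution on a finite set. Let $\widehat p$ be the product of the empirical marginals of $k$ independent draws from $p$. Fix a function $f$ with values in $[0,1]$, $\lambda\in(0,1]$ and $L>0$. With probability at least $1-2e^{-L}$,*
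$$|\widehat pf-pf|\le\lambda\,\mathrm{Var}_{\widehat p}(f)+\frac{4L}{\lambda k}.$$

*Proof.* Index the draws $x_l=(x_{l,j})_{j\in I}$ by $l\in\mathbb Z_k$. For a vector of shifts $c\in\mathbb Z_k^I$, put $x_l^c=(x_{l+c_j,j})_{j\in I}$. For each fixed $c$, the $k$ points $x_l^c$ are independent with law $p$. For any function $g$, the number $k\,\widehat pg$ is the average over $c$ of $\sum_lg(x_l^c)$. Jensen's inequality therefore gives
$$\mathbb E\,e^{k\widehat pg}\le(p\,e^g)^k .$$

Let $h=\frac\lambda2(f-pf)$ and $g=\pm h-h^2$. Since $e^{x-x^2}\le1+x$ for $|x|\le\frac12$, we have $p\,e^g\le1$. By Markov's inequality, $|\widehat ph|\le\widehat p(h^2)+L/k$ with probability at least $1-2e^{-L}$. With $\Delta=\widehat pf-pf$, this reads
$$|\Delta|\le\frac\lambda2\big(\mathrm{Var}_{\widehat p}(f)+\Delta^2\big)+\frac{2L}{\lambda k}.$$
Use $\lambda\Delta^2\le|\Delta|$ and rearrange. ∎

**Lemma G.2 (Variance and comparison).** *Fix a reward $\bar r$ with values in $[0,1]$, a profile $\sigma$ and a function $v:\mathcal S\to[0,1]$. Put*
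$$\xi(s)=\sigma_sq_v(s,\cdot)-v(s),\qquad\mathbb V(s)=\mathrm{Var}_{\sigma_s}q_v(s,\cdot),\qquad\omega=(1-v)^2 .$$

*(a) At every state, $\mathbb V\le1-\gamma+\gamma P^\sigma\omega-\omega+2\xi_+$.*

*(b) Let $\lambda\in(0,\frac14]$ and $\Phi:\mathcal S\to[0,\infty)$. Suppose that for every state with $\Phi(s)<\frac12$ there is $\zeta(s)\ge0$ such that*
$$\xi(s)\le\lambda\mathbb V(s)+\zeta(s)\qquad\text{and}\qquad\Phi(s)\ge\zeta(s)+\gamma P^\sigma\Phi(s).$$
*Then $v^\sigma\le v+2\lambda+2\Phi$ at every state.*

*Proof.* (a) We have $1-q_v=(1-\gamma)(1-\bar r)+\gamma P(1-v)$. By Jensen's inequality, $(1-q_v)^2\le1-\gamma+\gamma P\omega$. The mean of $1-q_v$ under $\sigma_s$ is $1-v(s)-\xi(s)$, and its square is at least $\omega(s)-2\xi_+(s)$. Subtracting the squared mean from the second moment gives the claim.

(b) Consider a state with $\Phi(s)<\frac12$. The first hypothesis gives $\xi_+\le\lambda\mathbb V+\zeta$ there. Insert (a) and use $2\lambda\le\frac12$ to obtain
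$$\xi\le\xi_+\le2\lambda\,(1-\gamma+\gamma P^\sigma\omega-\omega)+2\zeta .$$
Let $F=v+2\lambda(1-\omega)+2\Phi$. At the same state,
$$(1-\gamma)\,\sigma_s\bar r(s,\cdot)+\gamma P^\sigma F-F=\xi-2\lambda\,(1-\gamma+\gamma P^\sigma\omega-\omega)-2(\Phi-\gamma P^\sigma\Phi)\le0 .$$
Hence $v^\sigma-F\le\gamma P^\sigma(v^\sigma-F)$ at every state with $\Phi<\frac12$. At every other state, $F\ge1\ge v^\sigma$. A positive maximum $M$ of $v^\sigma-F$ would therefore satisfy $M\le\gamma M$, which is impossible. So $v^\sigma\le F\le v+2\lambda+2\Phi$. ∎
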